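\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Bounding Optimistic Regret \\ via Midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give an elementary proof of the regret guarantee of Mohri and
  Yang for Adaptive and Optimistic Follow-the-Regularized-Leader. The
  proof is one chain of three inequalities, obtained by comparing the
  learner's point with the midpoint between that point and the
  comparator. It uses no lemma, no auxiliary sequence of iterates, and
  no first-order optimality condition. We then show that the same
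  chain covers non-proximal regularizers and that, with unequal
  weights, it gives the best possible constant, even when the updates
  are computed inexactly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many online learning algorithms tune their regularization to the data
observed so far, and many take advantage of a guess of the next
gradient. \citet{MohriYang2016} showed that one algorithm, Adaptive
and Optimistic Follow-the-Regularized-Leader (AO-FTRL), can do both.
Our subject is the proof of their main theorem.

The scenario is that of online convex optimization
\citep{Zinkevich2003}. A convex set $\cK \subseteq \bR^n$ is fixed. In
round $t$, the learner plays $x_t \in \cK$, pays $f_t(x_t)$ for a
convex function $f_t$, and observes a subgradient
$g_t \in \partial f_t(x_t)$. By the definition of a subgradient, the
regret against a comparator $x \in \cK$ satisfies
\begin{equation}
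\label{eq:linear}
\Reg_T(x) = \sum_{t=1}^T \big( f_t(x_t) - f_t(x) \big)
\leq \sum_{t=1}^T g_t \cdot (x_t - x).
\end{equation}
Throughout, $a_{i:j}$ stands for $a_i + \cdots + a_j$, and empty sums
are zero. For proximal regularizers $r_t$ and gradient predictions
$\tilde g_t$, the guarantee of \citet[Theorem~1]{MohriYang2016} is
\[
\Reg_T(x) \leq r_{0:T}(x) + \sum_{t=1}^T \|g_t - \tilde g_t\|_{(t),*}^2 .
\]
Their proof, like that of \citet{RakhlinSridharan2013} for a fixed
regularizer, introduces a second sequence $y_t$, the minimizers of
$H_t(x) = g_{1:t} \cdot x + r_{0:t}(x)$. The regret is split into
three sums. Two are bounded by an induction, and the third by an
estimate of $\|x_t - y_t\|_{(t)}$ that rests on the smoothness of a
convex conjugate.

Later analyses dispense with the second sequence and gain a factor of
$\frac12$ on the sum. \citet{JoulaniGyorgySzepesvari2017} absorb the
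predictions into the regularizers, and then combine a regret
decomposition with a bound on the forward regret in terms of
generalized Bregman divergences. The shortest route known to us goes
through the Strong FTRL Lemma of \citet{McMahan2017}; optimistic
versions of it appear in \citep{Orabona2019} and
\citep{MhaisenIosifidis2025}. Written for the present setting, it has
three steps. First, after $\tilde g_{T+1}$ is reset to zero, a
summation lemma gives
\[
\Reg_T(x) \leq r_{0:T}(x)
+ \sum_{t=1}^T \big( H_t(x_t) - H_t(x_{t+1}) - r_t(x_t) \big).
\]
Second, the optimality condition at $x_t$ shows that
$g_t - \tilde g_t$ is a subgradient there of $H_t$ plus the indicator
function of $\cK$. Third, a lemma on strongly convex functions turns
this subgradient into a bound on $H_t(x_t) - H_t(x_{t+1})$. This route
still needs a separate decomposition of the regret, and it still needs
the first-order theory of constrained, possibly non-smooth, strongly
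convex functions.

We show that both can be left out. In Section~\ref{sec:main}, the
linearized regret bound serves as its own induction hypothesis, and
the inductive step tests the optimality of $x_t$ against the single
point $(x_t + x)/2$. Only values of the regularizers enter the
argument. In Section~\ref{sec:applications}, we move the test point
along the segment, which recovers the factor $\frac12$ and accounts
for optimization errors. The bounds for exact updates are all known,
and our contribution is their proof.

\section{Midpoint analysis of Adaptive and Optimistic FTRL}
\label{sec:analysis}

\subsection{AO-FTRL algorithm}
\label{sec:main}

Algorithm~\ref{alg:ao_ftrl} recalls the method of
\citet{MohriYang2016}. Its objective after $t \geq 0$ rounds is
\[
h_{0:t}(x) = (g_{1:t} + \tilde g_{t+1}) \cdot x + r_{0:t}(x).
\]
As in their work, the minimizers called for by the algorithm are taken
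to exist.

\begin{algorithm}[t]
\caption{AO-FTRL \citep{MohriYang2016}}
\label{alg:ao_ftrl}
\begin{algorithmic}[1]
\State \textbf{Input:} $r_0 \geq 0$. Set $\tilde g_1 = 0$.
\For{$t = 1, \ldots, T$}
  \State Play $x_t \in \argmin_{x \in \cK} h_{0:t-1}(x)$ and observe $g_t \in \partial f_t(x_t)$.
  \State From the history, choose a regularizer $r_t \geq 0$ and a prediction $\tilde g_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The regularizer $r_t$ is \emph{proximal} if $x_t$ minimizes it over
$\cK$. A function $r$ is \emph{$1$-strongly convex} with respect to a
norm $\|\cdot\|$ if, for all $u, w \in \cK$ and $\lambda \in (0,1)$,
\begin{equation}
\label{eq:strong}
r\big((1-\lambda) u + \lambda w\big)
\leq (1-\lambda) r(u) + \lambda r(w) - \tfrac12 \lambda (1-\lambda) \|u - w\|^2 .
\end{equation}
Adding an affine function does not affect this property, so it holds
for $h_{0:t}$ exactly when it holds for $r_{0:t}$. The main theorem
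needs only the case $\lambda = \frac12$, which reads\footnote{If strong
  convexity is instead defined by
  $r(y) \geq r(z) + \nabla r(z) \cdot (y - z) + \frac12 \|y - z\|^2$,
  then \eqref{eq:mid} is the sum of the cases $y = u$ and $y = w$.}
\begin{equation}
\label{eq:mid}
r(u) + r(w) - 2 r(z) \geq \|u - z\|^2, \qquad z = \tfrac12 (u + w).
\end{equation}
The dual of a norm $\|\cdot\|_{(t)}$ is
$\|g\|_{(t),*} = \sup \{ g \cdot v : \|v\|_{(t)} \leq 1 \}$.

\begin{theorem}[AO-FTRL-Prox; \citealp{MohriYang2016}]
\label{th:prox}
Suppose that the regularizers are non-negative and that, for every
$t \geq 1$, $r_t$ is proximal and $r_{0:t}$ is $1$-strongly convex
with respect to a norm $\|\cdot\|_{(t)}$. Then, whatever the
predictions, Algorithm~\ref{alg:ao_ftrl} satisfies, for all $T \geq 1$
and $x \in \cK$,
\[
\Reg_T(x) \leq r_{0:T}(x) + \sum_{t=1}^T \|g_t - \tilde g_t\|_{(t),*}^2 .
\]
\end{theorem}

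\begin{proof}
Let $\delta_t = g_t - \tilde g_t$ and
$\Phi_t(x) = \sum_{s=1}^t g_s \cdot (x_s - x) - r_{0:t}(x)$.
Up to a constant, $\Phi_t(x) + \delta_t \cdot x$ equals
$-h_{0:t-1}(x) - r_t(x)$, and both of these terms are largest over
$\cK$ at $x_t$. Hence, for $x \in \cK$ and $z = \frac12 (x_t + x)$,
\begin{align*}
\Phi_t(x)
& \leq 2 \Phi_t(z) - \Phi_t(x_t) - \|x_t - z\|_{(t)}^2
&& \text{(by \eqref{eq:mid})} \\
& \leq \Phi_t(x_t) + 2 \delta_t \cdot (x_t - z) - \|x_t - z\|_{(t)}^2
&& \text{(by maximality at $x_t$)} \\
& \leq \Phi_t(x_t) + \|\delta_t\|_{(t),*}^2
&& \text{(since $2ab - b^2 \leq a^2$).}
\end{align*}
Now $\Phi_t(x_t) = \Phi_{t-1}(x_t) - r_t(x_t) \leq \sup_\cK \Phi_{t-1}$
and $\Phi_0 = -r_0 \leq 0$. By induction,
$\sup_\cK \Phi_T \leq \sum_{t=1}^T \|\delta_t\|_{(t),*}^2$, and
\eqref{eq:linear} gives the theorem.
\end{proof}

In words, round $t$ adds no regret against the point $x_t$ itself, and
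the regularized regret $\Phi_t$ against any other point exceeds that
against $x_t$ by at most $\|\delta_t\|_{(t),*}^2$. Neither $x_{t+1}$
nor $\tilde g_{t+1}$ appears in this step, so there is no sum to
reindex and no final prediction to remove.

The proof does not ask that $\cK$ be closed or bounded, that $x_t$ be
an interior point, or that the regularizers be continuous or have
subgradients. They may even take the value $+\infty$, as barriers do.
In that case only points with $r_{0:t}(x) < \infty$ need to be
considered, and $r_{0:t}$ is then finite at $x_t$ by optimality and at
$z$ by convexity.

Each ingredient has a history. Applying an induction hypothesis at the
newest iterate is the be-the-leader argument of
\citet{KalaiVempala2005}. \citet{RakhlinSridharan2013} and
\citet{MohriYang2016} use it for an auxiliary inequality involving
$y_t$, and the Strong FTRL Lemma is a summed form of the same idea.
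Maintaining a lower bound on the minimum of an accumulated model, as
our bound on $\sup_\cK \Phi_t$ does, is also the principle of estimate
sequences \citep{Nesterov2004}. That a proximal term leaves the
minimizer in place is the observation behind
\citep{McMahanStreeter2010}. Testing a minimizer against a midpoint is
familiar from the projection theorem in Hilbert space and from the
stability analysis of \citet{BousquetElisseeff2002}. What we add is
that this test, applied directly to $\Phi_t$, is the whole inductive
step and produces exactly the constant of Theorem~\ref{th:prox}.

Proximality was used only to keep the maximum at $x_t$ once $r_t$ is
included. For general regularizers, we run the chain before including
$r_t$ and obtain the second theorem of \citet{MohriYang2016}.

\begin{theorem}[AO-FTRL-Gen; \citealp{MohriYang2016}]
\label{th:gen}
Suppose that, for every $t \geq 0$, $r_t$ is non-negative and
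$r_{0:t}$ is $1$-strongly convex with respect to a norm
$\|\cdot\|_{(t)}$. Then Algorithm~\ref{alg:ao_ftrl} satisfies, for all
$T \geq 1$ and $x \in \cK$,
\[
\Reg_T(x) \leq r_{0:T-1}(x) + \sum_{t=1}^T \|g_t - \tilde g_t\|_{(t-1),*}^2 .
\]
\end{theorem}

Appendix~\ref{app:proofs} gives the details for this theorem and the
next.

\subsection{Application: sharp constant and inexact updates}
\label{sec:applications}

Since we compare only function values, $x_t$ need not be an exact
minimizer. Choosing the best test point on the segment from $x_t$ to
$x$ gives the following bound.

\begin{theorem}[AO-FTRL-Prox-Inexact]
\label{th:inexact}
Let Algorithm~\ref{alg:ao_ftrl} play, in round $t$, any $x_t \in \cK$
with $h_{0:t-1}(x_t) \leq \inf_\cK h_{0:t-1} + \varepsilon_t$, where
$\varepsilon_t \geq 0$. Suppose that the regularizers satisfy the
assumptions of Theorem~\ref{th:prox} for the points actually played.
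Then, for all $T \geq 1$ and $x \in \cK$,
\[
\Reg_T(x) \leq r_{0:T}(x)
+ \frac12 \sum_{t=1}^T \Big( \|g_t - \tilde g_t\|_{(t),*} + \sqrt{2 \varepsilon_t} \Big)^2 .
\]
\end{theorem}

For exact updates, this is the factor $\frac12$ of
\citet{JoulaniGyorgySzepesvari2017}. In general, the right-hand side
exceeds that of Theorem~\ref{th:prox} by at most
$2 \varepsilon_{1:T}$. Inexact FTRL with a fixed regularizer and no
predictions is analyzed, by way of the exact minimizers, in
\citep[Appendix~H]{SchlisselbergEtAl2025}.

The bound can hold with equality. Given $a, b \geq 0$, take
$\cK = [-(a+b), a+b]$ with the absolute value as norm,
$r_0(x) = x^2/2$, $r_1 = r_2 = 0$, $f_1 = 0$, $f_2(x) = (a+b)x$, and
$\tilde g_2 = b$. The plays $x_1 = x_2 = 0$ are allowed with
$\varepsilon_1 = 0$ and $\varepsilon_2 = b^2/2$. For $T = 2$ and
$x = -(a+b)$, both sides equal $(a+b)^2$.

\section{Conclusion}
\label{sec:conclusion}

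We derived the AO-FTRL guarantee of Mohri and Yang, under its original
assumptions, from the definition of strong convexity at a midpoint and
a direct induction. The regret decompositions and first-order
arguments of earlier proofs are not needed. Small changes to the same
chain give the bound for general regularizers, the sharp constant, and
a tight bound for inexact updates.

\appendix

\section{Proofs for Section~\ref{sec:analysis}}
\label{app:proofs}

We keep the notation $\delta_t$ and $\Phi_t$ from the proof of
Theorem~\ref{th:prox}.

\begin{proof}[Proof of Theorem~\ref{th:gen}]
For $t \geq 1$, let $\Psi_t(x) = \Phi_{t-1}(x) + g_t \cdot (x_t - x)$,
which is an affine function minus $r_{0:t-1}$. Up to a constant,
$\Psi_t(x) + \delta_t \cdot x$ equals $-h_{0:t-1}(x)$, so it is
largest at $x_t$. For $x \in \cK$ and $z = \frac12 (x_t + x)$, the
same three steps give
\begin{align*}
\Psi_t(x)
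& \leq 2 \Psi_t(z) - \Psi_t(x_t) - \|x_t - z\|_{(t-1)}^2 \\
& \leq \Psi_t(x_t) + 2 \delta_t \cdot (x_t - z) - \|x_t - z\|_{(t-1)}^2 \\
& \leq \Psi_t(x_t) + \|\delta_t\|_{(t-1),*}^2 .
\end{align*}
We have $\Psi_t(x_t) = \Phi_{t-1}(x_t)$,
$\Phi_t = \Psi_t - r_t \leq \Psi_t$, and $\Phi_0 \leq 0$. By
induction,
$\sup_\cK \Psi_T \leq \sum_{t=1}^T \|\delta_t\|_{(t-1),*}^2$, and
\eqref{eq:linear} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inexact}]
The point $x_t$ now maximizes $\Phi_t(x) + \delta_t \cdot x$ over
$\cK$ to within $\varepsilon_t$. Fix $x \in \cK$ and
$\lambda \in (0,1)$, and put $z = (1-\lambda) x_t + \lambda x$,
$d = \|x_t - x\|_{(t)}$, $a = \|\delta_t\|_{(t),*}$, and
$b = \sqrt{2 \varepsilon_t}$. By \eqref{eq:strong}, and then by
approximate maximality and $\delta_t \cdot (x_t - z) \leq \lambda a d$,
\[
(1-\lambda) \Phi_t(x_t) + \lambda \Phi_t(x) + \tfrac12 \lambda (1-\lambda) d^2
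\leq \Phi_t(z)
\leq \Phi_t(x_t) + \lambda a d + \tfrac12 b^2 .
\]
Rearranging and dividing by $\lambda$, we obtain
\[
\Phi_t(x) - \Phi_t(x_t)
\leq a d - \frac{1-\lambda}{2} d^2 + \frac{b^2}{2 \lambda}
\leq \frac12 \left( \frac{a^2}{1-\lambda} + \frac{b^2}{\lambda} \right).
\]
If $ab > 0$, the right-hand side equals $\frac12 (a+b)^2$ at
$\lambda = b/(a+b)$. If $ab = 0$, it tends to that value at an
endpoint of $(0,1)$. Thus
$\Phi_t(x) \leq \Phi_t(x_t) + \frac12 (a+b)^2$. Since
$\Phi_t(x_t) \leq \sup_\cK \Phi_{t-1}$ and $\Phi_0 \leq 0$, induction
and \eqref{eq:linear} complete the proof.
\end{proof}

\end{document}
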